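\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Eq}{(\mathrm{Eq})}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\epsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{On the algebraic degree of Maronna's and Tyler's $M$-estimators of scatter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With the weight $m(1+t)/(x+t)$, Maronna's $M$-estimator of scatter of $N$ vectors of $\mathbb R^m$ is an algebraic function of $t$, which is known to tend to Tyler's $M$-estimator as $t\to0$. We compute the degree of this function for all $N>m$ and almost every sample. We also find which of its branches converge: there is exactly one for each complex solution of Tyler's equation, and we count these solutions too. We then show that Tyler's estimator can be expressed by radicals only if $m=1$, $N=m+1$ or $(m,N)=(2,4)$. For $m=2$ this proves a conjecture of Okamura and Otobe on the Cauchy distribution. As a by-product, the maximum likelihood degree polynomials of Sturmfels and Uhler have nonnegative $h$-vectors and obey a reciprocity law.
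\end{abstract}

\section{Introduction}
The $M$-estimators of scatter of Maronna \cite{Mar} and Tyler \cite{Tyl} are the positive definite solutions of implicit equations. Chitour, Couillet and Pascal \cite{CCP} joined them by a path: for suitable weights $u(t,x)$, Maronna's estimator $M(t)$ converges as $t\to0$ to Tyler's estimator with a specified scale. For their model weight $m(1+t)/(x+t)$, the matrix $M(t)/m$ is the Student maximum likelihood (ML) estimator with $mt$ degrees of freedom. This weight is rational, so the path is one branch of an algebraic curve. We ask how many branches there are, which of them obey the limit theorem, and whether the limit has a closed form.

The number of complex solutions of a likelihood equation is called its ML degree \cite{CHKS}. For generic Gaussian linear concentration models it was studied in \cite{SU}. It was shown to be a polynomial in the dimension in \cite{MMMSV}, and the values of these polynomials at $0$ and $-1$ were found in \cite{Gal}. For robust scatter estimators in dimension $m\ge2$, the only results known to us concern Tyler's estimator with $m=2$, which is the ML estimator of location and scale of a Cauchy sample. Ferguson \cite{Fer} gave closed forms for $N=3,4$. Okamura and Otobe \cite{OO} showed that the estimate, viewed as a complex number, is a root of a polynomial of degree at most $N^2-3N+2$. They excluded closed forms for $N=5,6,7$ by computer algebra, and conjectured that there is none for any $N\geq5$.

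We answer the three questions in every dimension. The counts are expressed through the Gaussian ML degrees, and in return give new information on those.

Section II states the results and gives numerical values. Section III contains the proofs, and Section IV lists some questions left open.

\section{Notations and statement of the results}
We write $\Sym_m$ for the space of \emph{complex} symmetric $m\times m$ matrices and $d=m(m+1)/2$ for its dimension. A sample $Y=(y_1,\dots,y_N)$ consists of $N>m$ vectors of $\mathbb R^m$. Unlike in \cite{CCP}, they are not normalized.

\begin{deff}
A family of numbers, vectors or symmetric matrices is \emph{generic} if its coordinates are algebraically independent over $\Q$.
\end{deff}

A sample with a density is almost surely generic. For $t\ge0$ consider the equation
\begin{equation*}
\Eq_t\qquad M=\frac{m(1+t)}N\sum_{i=1}^N\frac{y_iy_i^T}{t+y_i^TM^{-1}y_i}.
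\end{equation*}
A \emph{solution} is an invertible $M\in\Sym_m$ which satisfies it with nonzero denominators. Solutions of $\Eq_0$ are counted up to scale. For a generic sample, $\Eq_t$ has a unique real positive definite solution $M(t)$ if $t>0$, and $\Eq_0$ has a unique real positive definite solution $P$ of trace $m$ \cite{Tyl,KT,CCP}.

For generic $A_1,\dots,A_k\in\Sym_m$ and $b_1,\dots,b_k\in\C$, let $\phi(m,k)$ be the number of invertible $\Sigma$ in the span of the $A_i$ with $\Tr(A_i\Sigma^{-1})=b_i$ for all $i$. This is the ML degree of \cite{SU}; an explicit formula is given in \cite[Cor.~3.6, Thm.~3.7]{MMMSV}. It vanishes for $k>d$, and we set $\phi(m,k)=0$ for $m\le0$. Define
\begin{align}
\psi(m,k)&=\sum_{j\ge0}(-1)^j\binom kj\phi(m-j,k),\label{psi}\\
S(m,N)&=\sum_{k\ge1}\binom Nk\psi(m,k),\label{S}\\
G(m,N)&=\sum_{k\ge1}\binom{N-1}{k-1}\phi(m,k),\label{G}\\
T(m,N)&=\sum_{j\ge0}(-1)^j\binom NjG(m-j,N).\label{T}
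\end{align}

\begin{thm}\label{main}
Let $Y$ be a generic sample.
\begin{itemize}
\item[$(A)$] For every $t>0$, $\Eq_t$ has exactly $S(m,N)$ solutions counted with multiplicity. They are simple for all but finitely many $t$. The entries of $t\mapsto M(t)$ generate an extension of $\C(t)$ of degree $S(m,N)$.
\item[$(B)$] $\Eq_0$ has exactly $T(m,N)$ solutions, all simple. As $t\to0$, exactly $T(m,N)$ solutions of $\Eq_t$ converge, one to each solution $M_0$ of $\Eq_0$, scaled so that
\begin{equation}\label{scale}
\frac1N\sum_{i=1}^N\frac1{y_i^TM_0^{-1}y_i}=1.
\end{equation}
For each other solution $M$, $tM$ has an invertible limit.
\item[$(C)$] Let $2\le m\le N-2$ and $(m,N)\ne(2,4)$. Then the entries of $P$ generate an extension of $\Q(Y)$ of degree $T(m,N)$, which lies in no extension by radicals.
\end{itemize}
\end{thm}

\begin{cor}\label{cor}
For $k\ge1$, the integers $\psi(m,k)$ are nonnegative and
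\[
\sum_{m\ge1}\phi(m,k)z^m=\frac{\sum_{m=1}^k\psi(m,k)z^m}{(1-z)^k}.
\]
The polynomial $\phi_k$ which equals $\phi(\cdot,k)$ on the positive integers satisfies, for every $m\ge1$,
\[
\phi_k(-m)=(-1)^{k-1}\sum_{j=1}^k\binom{k-1}{j-1}2^{k-j}\phi(m,j).
\]
\end{cor}

Both statements are proved in Section III.

\begin{rmk}~
\begin{enumerate}
\item By $(A)$, all the solutions are analytic continuations of the estimator. Condition \eqref{scale} is the scale equation of \cite{CCP}, which thus governs every convergent branch.
\item In the cases excluded from $(C)$, $T(m,N)$ is $1$ or $3$, so $P$ is expressible by radicals. In all other cases, Hilbert's irreducibility theorem gives samples with rational entries for which it is not.
\item For $y_i=(1,a_i)^T$, the quadratic $(1,a)P^{-1}(1,a)^T$ is proportional to $(a-\hat\mu)^2+\hat\sigma^2$, where $(\hat\mu,\hat\sigma)$ is the Cauchy ML estimate. So $(C)$ contains the conjecture of \cite{OO}.
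\end{enumerate}
\end{rmk}

\begin{table}[h]
\centering
\caption{Convergent branches $T(m,N)$ / all branches $S(m,N)$.}\label{tab}
\begin{tabular}{c|cccc}
$N-m$&1&2&3&4\\\hline
$m=2$&1 / 4&3 / 10&6 / 20&10 / 35\\
$m=3$&1 / 8&6 / 32&21 / 93&56 / 224\\
$m=4$&1 / 16&10 / 96&56 / 388&226 / 1251\\
$m=5$&1 / 32&15 / 272&126 / 1476&733 / 6215
\end{tabular}
\end{table}

Table~\ref{tab} lists some values. One has $T(2,N)=\binom{N-1}2$, $T(3,N)=\binom{N+1}5$ and $S(2,N)=\binom{N+1}3$. Formula \eqref{minors} and Lemma~\ref{gale} below give $T(m,m+1)=1$ and $S(m,m+1)=2^m$. For the sizes $N=m+1=51$ simulated in \cite{CCP}, the estimator therefore has $2^{50}$ branches, and only the positive definite one converges.

\section{Proof of Theorem \ref{main}}
We embed $\Eq_t$ in a family of systems with one exponent per observation. An a priori bound shows that the number of solutions does not depend on the exponents, outside explicit hyperplanes. The same bound controls two degenerations, which yield recursions for this number. This gives $(A)$ and $(B)$. For $(C)$, we prove that the Galois group is transitive by counting points over finite fields, and that it is not solvable by specializing the sample.

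A \emph{system} is a list of \emph{factors} $\ell_i(K)=s_i+\Tr(A_iK)$ on $\Sym_m$, with \emph{exponents} $c_i$. Its solutions are the pairs $(K,w)$ such that
\begin{equation}\label{sys}
K^{-1}=\sum_iw_iA_i,\qquad w_i\ell_i(K)=c_i\quad\text{for all }i.
\end{equation}
Eliminating $K$, they form the fibre over $c$ of the map $\mu:w\mapsto(w_i\ell_i(K))_i$, defined where $\sum w_iA_i$ is invertible. If no $c_i$ vanishes, we may eliminate $w$ instead, and they are the critical points of
\[
L(K)=\log\det K-\sum_ic_i\log\ell_i(K).
\]
If all $s_i=0$, the system is \emph{homogeneous}. Then \eqref{sys} forces $\sum c_i=m$, solutions are counted up to scale, and we regard $\mu$ as a map from an open subset of projective space to this hyperplane. In both cases $\mu$ is a morphism between smooth affine varieties of equal dimension. So for generic exponents there are $\deg\mu$ solutions, all simple.

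We use three types of factors: \emph{Tyler} factors $y^TKy$, \emph{Student} factors $1+y^TKy$, and \emph{full} factors $\Tr(BK)$. The vectors $y$ and matrices $B$ are the \emph{data}. For $t>0$, $\Eq_t$ is the system of $N$ Student factors with $K=(tM)^{-1}$ and $c_i=m(1+t)/N$. Likewise $\Eq_0$ is the system of $N$ Tyler factors with $K=M^{-1}$ and $c_i=m/N$.

For generic data, let $\tau(m;a,b)$ be $\deg\mu$ for $a$ Tyler and $b$ full factors, and let $\sigma(m;a,b)$ be $\deg\mu$ for $a$ Tyler and $b\ge1$ Student factors. Both are set to $0$ for $m\le0$, and $\sigma(m;a,0)=0$.

Limits are taken in the algebraically closed field of complex Puiseux series in $\eps$. A series is \emph{bounded} if it has no negative power, and its limit is then its constant term. By Hensel's lemma, a simple solution at $\eps=0$ of equations regular in $\eps$ is the limit of exactly one solution.

\begin{lemma}\label{bound}
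Consider factors $\ell_i=s_i+y_i^TKy_i+\beta_i\Tr(B_iK)$, where $s_i,\beta_i\in\{0,1,\eps\}$, the term in $y_i$ may be absent, and the complex data are generic. Let the exponents be bounded series, and let $K=\eps^\alpha(K_0+o(1))$ be a solution, with $K_0\ne0$. Set $J=\{i:K_0y_i=0\}$. Then:
\begin{enumerate}
\item $w_iKy_i$ and $w_i\beta_iK$ are bounded; in particular, $w_i\eps^\alpha$ is bounded if $K_0y_i\ne0$ or $\beta_i=1$;
\item $(y_i)_{i\in J}$ is a basis of $\ker K_0$, and $h_i:=\lim w_iy_i^TKy_i$ equals $1$ for $i\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
The partial derivative with respect to one coordinate of the data extends to a derivation $\delta$ of $\C$. Let it act on series coefficientwise. It does not lower valuations, so $\delta f/f$ is bounded for every $f\neq0$. By \eqref{sys},
\[
\frac{\delta\det K}{\det K}-\sum_iw_i\,\delta(\ell_i(K))=-\sum_iw_i\Tr(K\,\delta A_i).
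\]
Each term $w_i\delta\ell_i$ is either $c_i\delta\ell_i/\ell_i$ or zero, so the left side is bounded. Letting $\delta$ run over the coordinates gives 1).

Put $z_i=\lim w_iKy_i$. For $i\notin J$, $z_i$ is a multiple of $K_0y_i$. Also $\lim w_i\beta_iK$ is a multiple of $K_0$. Apply $I=\sum w_iA_iK$ to $v\in\ker K_0$ and take the limit:
\[
v=\sum_{i\in J}(z_i^Tv)\,y_i.
\]
The $y_i$, $i\in J$, are generic and lie in a proper subspace, so they are independent. Hence they form a basis of $\ker K_0$, and $v=y_i$ gives $h_i=1$.
\end{proof}

When all $\beta_i$ vanish, \eqref{sys} also gives
\begin{equation}\label{lev}
h_i=\lim(c_i-s_iw_i),\qquad \sum_ih_i=m.
\end{equation}
If moreover $\alpha<0$, then $w_i\to0$ for $i\notin J$, so that
\begin{equation}\label{res}
\sum_{i\notin J}\lim c_i=m-|J|>0.
\end{equation}

\begin{lemma}\label{proper}
A system of $N\geq1$ factors with generic data has $\deg\mu$ solutions, with multiplicity, in each of these cases:
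\begin{itemize}
\item[(i)] the factors are Tyler factors, $\sum c_i=m$, and no $c_i$ is $1$;
\item[(ii)] the factors are full and $\sum c_i=m$;
\item[(iii)] the factors are Student factors, and $\sum_{i\notin J}c_i\ne m-|J|$ whenever $|J|<m$.
\end{itemize}
In cases (i) and (iii), if $N>m$ and the $c_i$ are nonzero rationals, all solutions are simple.
\end{lemma}
\begin{proof}
In each case the allowed exponents form a connected Zariski open set $\Omega$. It suffices to show that $\mu$ is proper over $\Omega$, since its fibres are then finite and of constant total multiplicity. By the valuative criterion, we must show that $K$ and $w$ are bounded whenever $\lim c\in\Omega$, with $\alpha$ normalized to $0$ in the homogeneous cases.

In case (i), $h_i=\lim c_i\ne1$, so $J=\emptyset$ and $w$ is bounded. In case (ii), $w$ is bounded by Lemma~\ref{bound}. In case (iii), \eqref{res} is excluded, so $K$ is bounded. If some $w_i$ were unbounded, Lemma~\ref{bound} would give $Ky_i\to0$, hence $\ell_i\to1$, contradicting $w_i\ell_i=c_i$.

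For the last claim, let the data vary among samples in general position. Suppose that, at a solution, the derivative of $dL(Q)$ with respect to the data vanishes for some $Q\in\Sym_m$. This means that $Qy_i=\lambda_iKy_i$, with $\lambda_i=y_i^TQy_i/\ell_i$. Since $N>m$, the matrix $K^{-1}Q$ is scalar. For Student factors, multiplying by $y_i^T$ gives $\lambda_i=0$, so $Q=0$. Thus $(K,Y)\mapsto dL$ is transverse to zero. By Sard's theorem, the samples with a multiple solution lie in a proper subvariety, which is defined over $\Q$.
\end{proof}

We next let exponents vanish, a device also used for other likelihood equations \cite{ABFKST}.

\begin{lemma}\label{base}
For $N\ge1$, $\tau(m;0,N)=G(m,N)$. Also $\sigma(m;0,N)=\sum_{k\geq1}\binom Nk\psi'(m,k)$, for integers $\psi'(m,k)\ge0$ which vanish if $k<m$.
\end{lemma}
\begin{proof}
By Lemma~\ref{proper}, we may take $c=(m,0,\dots,0)$ for full factors and $c=0$ for Student factors. A solution with support $I=\{i:w_i\ne0\}$ is one of the finitely many solutions of the subsystem indexed by $I$. So $K$, suitably scaled in the homogeneous case, is algebraic over the data of that subsystem. Hence $\ell_j(K)\ne0$ for $j\notin I$. Near the solution, $w_j\ell_j=0$ then reads $w_j=0$, and the multiplicity is that in the subsystem. This proves the second formula, with $\psi'(m,k)$ counting the solutions of full support for $k$ factors. There are none if $k<m$, since $K^{-1}$ has rank $m$.

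For full factors, $1\in I$, and we normalize $\ell_1(K)=1$. By the above, the solutions of support $I$ are exactly the $K$ such that $K^{-1}$ lies in the span of $(B_i)_{i\in I}$ and $(\ell_i(K))_{i\in I}=(1,0,\dots,0)$. A generic change of basis of the span makes this vector generic. So there are $\phi(m,|I|)$ of them, all simple.
\end{proof}

Now consider a system with generic data and exponents, in which one factor is replaced by
\[
\ell_0=y_0^TKy_0+\eps\lambda(K),\qquad \lambda=1\ \text{ or }\ \lambda=\Tr(BK).
\]
The matrices with $Ky_0=0$ form a copy of $\Sym_{m-1}$. The \emph{contracted system} consists of the restrictions to it of the other factors, and of $\lambda$ with exponent $c_0-1$ (omitted if $\lambda=1$). Its data and exponents are again generic.

\begin{lemma}\label{contract}
For $m\ge2$, $K\mapsto K_0$ is a bijection from the solutions with $\alpha=0$ and $J=\{0\}$ onto the solutions of the contracted system.
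\end{lemma}
\begin{proof}
For such a solution, $h_0=1$ gives $\lim\eps w_0\lambda(K)=c_0-1\ne0$. Together with Lemma~\ref{bound}, this shows that $\eps w_0$ has a finite nonzero limit. Since $w_0Ky_0$ is bounded, in a basis starting with $y_0$ we have
\[
K=\begin{pmatrix}\eps\kappa&\eps\xi^T\\ \eps\xi&K'\end{pmatrix}
\]
with $\kappa,\xi,K'$ bounded. Moreover $\kappa$, $\kappa+\lambda$, $\det K'$ and the $\ell_i$, $i\ne0$, have nonzero limits. In these variables, up to a constant, $L=L_0+\eps L_1+O(\eps^2)$, where
\[
L_0=\log(\kappa\det K')-c_0\log(\kappa+\lambda(K'))-\sum_{i\ne0}c_i\log\ell_i(K')
\]
and $L_1+\xi^TK'^{-1}\xi/\kappa$ is affine in $\xi$. The equations $\partial_{\kappa,K'}L=0$ and $\eps^{-1}\partial_\xi L=0$ are regular at $\eps=0$. There, the last one is an invertible linear equation for $\xi$, and the others do not involve $\xi$. The equation $\partial_\kappa L_0=0$ has the single, simple root $\kappa=\lambda(K')/(c_0-1)$. Substituting it turns $L_0$ into the function $L$ of the contracted system, up to a constant. The solutions of that system are simple, so Hensel's lemma concludes.
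\end{proof}

\begin{lemma}\label{count}
For all $m,N\ge1$, $\tau(m;N,0)=T(m,N)$ and $\sigma(m;0,N)=S(m,N)$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{rec1}
\tau(m;a,b+1)=\tau(m;a+1,b)+\tau(m-1;a,b+1).
\end{equation}
This is clear for $m=1$. For $m\ge2$, take $a$ Tyler factors, $b$ full factors, and $\ell_0$ with $\lambda=\Tr(BK)$. Over the Puiseux field, $\ell_0$ is a generic full factor. Normalize $\alpha=0$. A Tyler factor has $h_i=c_i\ne1$, so $J\subset\{0\}$. By Lemma~\ref{bound} and Hensel's lemma, the solutions with $J=\emptyset$ correspond to those at $\eps=0$. Lemma~\ref{contract} counts the others, which proves \eqref{rec1}. Applying \eqref{rec1} $N$ times and using Lemma~\ref{base} gives $\tau(m;N,0)=T(m,N)$.

Next we show that
\begin{align}
\sigma(m;a,b+1)={}&\sigma(m;a+1,b)+\sigma(m-1;a,b)\nonumber\\
&+T(m,a+1).\label{rec2}
\end{align}
Take $a$ Tyler factors, $b$ Student factors, and $\ell_0$ with $\lambda=1$, which is proportional to the Student factor of $y_0/\sqrt\eps$. Generic exponents violate \eqref{res}, so $\alpha\ge0$. A Student factor in $J$ would have $\ell_i\to1$ and $h_i=0$, so again $J\subset\{0\}$. As before, the solutions with $\alpha=0$ give the first two terms.

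Suppose $\alpha>0$. The $b$ Student factors have $h_i=0$, so $h_0$ is $m$ minus the sum of the Tyler exponents. Hence $h_0\notin\{0,c_0\}$, and $h_0\ne1$ if $m\ge2$. Thus $J=\emptyset$. By \eqref{lev}, $\eps w_0$ has a nonzero limit. Since $w_0\eps^\alpha$ is bounded and $h_0\ne0$, we get $\alpha=1$. In the variable $K/\eps$, the $b$ Student factors disappear at $\eps=0$. So these solutions correspond to those of the system formed by the $a$ Tyler factors and $1+y_0^TKy_0$. The latter are the solutions of the system of $a+1$ Tyler factors with exponent $h_0$ at $y_0$, scaled so that $y_0^TKy_0=h_0/(c_0-h_0)$. This proves \eqref{rec2}.

By induction on $b$,
\begin{equation}\label{minors}
\sigma(m;a,b)=\sum_{n=0}^{b-1}\sum_{j=0}^n\binom njT(m-j,a+n+1-j).
\end{equation}
Let $\mathcal L$ be the $\mathbb Z[[z]]$-linear map which sends $X^k$, $k\geq1$, to
\[
\sum_m\psi(m,k)z^m=(1-z)^k\sum_m\phi(m,k)z^m.
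\]
By \eqref{G} and \eqref{T}, $\sum_mT(m,n+1)z^m=\mathcal L(X(X+1-z)^n)$. Hence \eqref{minors} gives
\[
\sum_m\sigma(m;0,N)z^m=\mathcal L\Big(\sum_{n<N}X(1+X)^n\Big).
\]
The argument of $\mathcal L$ is $(1+X)^N-1$, which yields \eqref{S}.
\end{proof}

The exponent $m(1+t)/N$ satisfies condition (iii) of Lemma~\ref{proper} for every $t>0$, and $m/N\ne1$. So the counts in $(A)$ and $(B)$ hold. The solutions are simple for rational $t\geq0$, hence for all but finitely many $t$. The next two lemmas complete these items.

\begin{lemma}\label{degree}
The function $M(t)$ has degree $S(m,N)$ over $\C(t)$.
\end{lemma}
\begin{proof}
Consider all tuples $(c,A_1,\dots,A_N,K)$ in which $c\ne0$, the $A_i$ have rank at most one, and $K$ solves \eqref{sys} with $s_i=1$ and $c_i=c$. They are parametrized by
\[
K^{-1}=gg^T,\qquad A_i=\frac{gf_if_i^Tg^T}{c-f_i^Tf_i},
\]
where $g\in GL_m(\C)$, $\sum f_if_i^T=I$ and $f_i^Tf_i\ne c$. As $N>m$, the group $SO_N(\C)$ acts transitively on $\{\sum f_if_i^T=I\}$. So the tuples form an irreducible variety. Hence the solutions of $\Eq_t$ are conjugate over $\mathsf k(t)$, where $\mathsf k$ is generated over $\Q$ by the entries of the $y_iy_i^T$. Each has degree $S(m,N)$ over $\mathsf k(t)$.

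The equation $\Eq_t$ is regular at $1/t=0$, with the simple solution $\frac mN\sum y_iy_i^T$. This extends to a convergent series in $1/t$ with coefficients in $\mathsf k$. It is positive definite for large $t$, so it equals $M(t)$ there. Since $\mathsf k((1/t))$ and $\C$ are linearly disjoint over $\mathsf k$, its degree over $\C(t)$ is still $S(m,N)$. Finally, $M(t)$ is analytic for all $t>0$, because the Hessian at $M(t)$ is definite \cite[Lemma~III.3]{CCP}; that computation does not use the normalization of the $y_i$.
\end{proof}

\begin{lemma}\label{limit}
As $t\to0$, the solutions of $\Eq_t$ behave as stated in $(B)$.
\end{lemma}
\begin{proof}
The solutions are convergent Puiseux series in $\eps=t$. Put $c=m(1+t)/N$. If $\alpha\ge0$, then $w$ is bounded as in Lemma~\ref{proper}, so $tM=K^{-1}$ has an invertible limit.

If $\alpha<0$, then \eqref{res} reads $|J|(N-m)=0$. So $K_0$ is invertible, $x_i=y_i^TK_0y_i\ne0$ for all $i$, and $K_0^{-1}$ solves $\Eq_0$. Up to scale, $K_0$ is algebraic over the field of the directions of the $y_i$. The first coordinates of the $y_i$ are algebraically independent over that field, so $\sum1/x_i\ne0$. Now \eqref{sys} gives $\sum w_i=Nc-m=mt$, while $w_i\sim(m/N)t^{-\alpha}/x_i$. Hence $\alpha=-1$, and $M\to M_0=K_0^{-1}$, which satisfies \eqref{scale}.

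Conversely, write $K=\rho\hat K/t$, with $\hat K$ in an affine chart of projective space. The equations become $\partial_{\hat K}L=0$ and
\[
c\sum_i(t+\rho\,y_i^T\hat Ky_i)^{-1}=m.
\]
At $t=0$ the former are Tyler's equations, which do not involve $\rho$. At each of their solutions, the latter has a single, simple root $\rho\ne0$. So each solution of $\Eq_0$ is reached by exactly one branch.
\end{proof}

We turn to $(C)$. Let $\Gamma$ be the Galois group of $\Eq_0$ over $\C(Y)$, the coordinates of $Y$ being indeterminates. It is the monodromy group of the solutions, and a subgroup of the Galois group over $\Q(Y)$. It suffices to show that $\Gamma$ is transitive and not solvable. The first step is the classical Gale duality.

\begin{lemma}\label{gale}
The number $T(m,N)$ and the permutation group $\Gamma$ are unchanged when $m$ is replaced by $N-m$.
\end{lemma}
\begin{proof}
View $Y$ as an $m\times N$ matrix, and let the rows of $Y^*$ be a generic basis of $\ker Y$. For $W=\mathrm{diag}(w)$ invertible, the row spaces of $YW^{1/2}$ and $Y^*W^{-1/2}$ are orthogonal complements. One is nondegenerate if and only if the other is. In that case the two orthogonal projectors have sum $I$, and their diagonals are $\mu(w)$ for $Y$ and $\mu(1/w)$ for $Y^*$. So $w\mapsto1/w$ is a bijection between the solutions for $Y$ and for $Y^*$. It commutes with the Galois actions, and $\C(Y,Y^*)$ is purely transcendental over both $\C(Y)$ and $\C(Y^*)$.
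\end{proof}

In the next three lemmas we therefore assume $N\ge2m\ge4$ and $(m,N)\ne(2,4)$, and we put $c=m/N$.

\begin{lemma}\label{trans}
$\Gamma$ is transitive.
\end{lemma}
\begin{proof}
The pairs $(Y,M)$ satisfying $\Eq_0$ are given by $M=gg^T$ and $y_i\in\C^*gf_i$, where $(f_i)$ lies in
\[
\mathcal F=\Big\{\sum_if_if_i^T=I,\quad f_i^Tf_i=c\ \text{ for all }i\Big\}.
\]
It suffices to show that $\mathcal F$ is irreducible. (For its real points, see \cite{CMS}.) One equation is redundant, so every component has dimension at least $D=(m-1)N-d+1$. The same holds modulo a prime $p\nmid2mN$. We show that $\#\mathcal F(\mathbb F_q)\sim q^D$ along the powers $q$ of $p$. By \cite{LW}, a geometrically irreducible variety of dimension $n$ has $\sim q^n$ points over large fields of definition. So $\mathcal F$ is then geometrically irreducible modulo every such $p$, hence over $\C$.

Let $e$ be a nontrivial additive character of $\mathbb F_q$, $\chi$ the quadratic character, and $\gamma$ their Gauss sum, of modulus $\sqrt q$. Summing over symmetric matrices $\Lambda$,
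\begin{align*}
q^d\,\#\mathcal F(\mathbb F_q)&=\sum_\Lambda e(-\Tr\Lambda)\,\theta(\Lambda)^N,\\
\theta(\Lambda)&=\frac1q\sum_{\nu\in\mathbb F_q}e(c\nu)\sum_{f\in\mathbb F_q^m}e(f^T(\Lambda-\nu I)f).
\end{align*}
We have $\theta(\lambda I)=e(c\lambda)\#\{f:f^Tf=c\}$. So the scalar matrices contribute a main term $\sim q^{1+(m-1)N}=q^{d+D}$.

For $\Lambda$ not scalar, let $r\le m-1$ be the maximum of $1$ and the coranks of the $\Lambda-\nu I$. The sum over $f$ has modulus $q^{(m+j)/2}$ in corank $j$, and equals $\chi(\det(\Lambda-\nu I))\gamma^m$ in corank $0$. Weil's bound \cite{Weil} states that
\[
\Big|\sum_\nu\chi(\det(\Lambda-\nu I))e(c\nu)\Big|\le m\sqrt q.
\]
Thus $\theta(\Lambda)=O(q^{(m+r)/2-1})$. There are $O(q^{d+1-r(r+1)/2})$ matrices with a given $r$. Relative to the main term they contribute $O(q^{(m-r)(m+r+1-N)/2})$, which tends to zero unless $N=2m$ and $r=m-1$.

In that case $m\ge3$, the bound is $O(1)$, and any cancellation suffices. Write $\Lambda=\lambda I+avv^T$, with $a\ne0$ and one vector $v$ chosen on each line. The term $\nu=\lambda$ of $\theta(\Lambda)$ is $e(c\lambda)\chi(a)\gamma q^{m-2}$. The others total $O(q^{(m-1)/2})$, which is of smaller order. As $N$ is even,
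\[
e(-\Tr\Lambda)\theta(\Lambda)^N=\gamma^Nq^{(m-2)N}\big(e(-av^Tv)+o(1)\big).
\]
The sum of $e(-av^Tv)$ over $a\ne0$ is $-1$, except for the fraction $O(1/q)$ of lines with $v^Tv=0$. This is the required cancellation.
\end{proof}

We shall use the standard specialization principle. Let a polynomial system have Galois group $\Delta$ when its parameters are indeterminates over $\C$. Give the parameters values in a field $\mathsf k\supset\C$. Then the Galois group over $\mathsf k$ of the simple solutions is a subquotient of $\Delta$, and a permutation subgroup if their number is the generic one. (Add $\eps$ times new indeterminates to the parameters, lift the simple solutions to power series, and act on their coefficients.)

Put $\eta=1/c\geq2$. Let $n=4$ if $\eta\in\{5/2,5\}$ and $n=5$ otherwise, so that $2-nc\notin\{0,1\}$. The \emph{plane system} has the Tyler factors of $(1,a_i)^T$, $1\le i\le n$, with exponent $c$, and that of $y_*=(0,1)^T$ with exponent $2-nc$. By Lemmas~\ref{proper} and~\ref{count} it has $T(2,n+1)=\binom n2$ solutions, all simple.

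\begin{lemma}\label{plane}
The Galois group $\Delta_0$ of the plane system over $\C(a_1,\dots,a_n)$ is not solvable.
\end{lemma}
\begin{proof}
Write $(1,a)K(1,a)^T=(a-v)^2-s$ and $p(z)=\prod(z-a_i)$. As in \cite{OO}, the critical equations are linear in $p$: they read $xp'(v+x)=\eta p(v+x)$ at $x=\pm\sqrt s$. With $p(v+x)=\sum p_jx^j$, this means
\begin{equation}\label{eo}
\sum_j(2j-\eta)p_{2j}s^j=\sum_j(2j+1-\eta)p_{2j+1}s^j=0.
\end{equation}
If $p$ has simple roots, every solution of \eqref{eo} with $s\ne0$ solves the plane system. Let $\Delta$ be the Galois group over the field $\mathsf k$ generated over $\C$ by the coefficients of $p$.

We claim that $\Delta$ is primitive. Specialize to $p=z^n+z-C$. The second equation of \eqref{eo} defines a curve $E$, and the first makes $C$ a function on $E$. It suffices to show that $E$ is irreducible and that $C$ has degree $\binom n2$ and is not a composite of maps of smaller degree.

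Let $n=4$. Then $E$ is given by $s=\frac{\eta-1}{3-\eta}(v^2+\frac1{4v})$, and $-\eta C$ equals
\[
2v^4+2v+\tfrac{27}{32}v^{-2}\quad\text{or}\quad27v^4+2v-\tfrac14v^{-2}
\]
for $\eta=5/2$ or $5$. The poles have orders $4$ and $2$. A composite would thus be either a function of $v^2$, or a constant plus the square of $r_2v^2+r_1v+r_0+r_{-1}v^{-1}$. The term $2v$ excludes the first. The second forces $r_1=r_0=0$, but neither trinomial is a square.

Let $n=5$. Then $E$ is
\[
(5-\eta)(s-\lambda_1v^2)(s-\lambda_2v^2)=\eta-1,
\]
where the $\lambda_j$ are the roots of $(5-\eta)\lambda^2+10(3-\eta)\lambda+5(1-\eta)$. They are nonzero, and distinct since the discriminant is $80((3-\eta)^2+1)$. So $E$ has genus one and two points at infinity $O_1,O_2$. The divisor of $s-\lambda_1v^2$ shows that $2O_1\sim2O_2$. Eliminating $s^2$ gives
\begin{align*}
\tfrac14\eta(5-\eta)C={}&(6\eta^2-30\eta+25)v^5+(\eta^2-5\eta+5)v\\
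&+5(2\eta^2-14\eta+25)v^3s.
\end{align*}
Both poles of $C$ have order $5$. Indeed, otherwise $(1,\lambda_j)$ would solve \eqref{eo} for $p=z^5$. Then $(1+x)^4(5x-\eta(1+x))$ would have two opposite roots, forcing $\eta=5/2$.

Suppose that $C$ factors through a map $E\to E'$ of degree $5$. This map is totally ramified at $O_1$ and $O_2$, so $E'$ is rational and $5O_1\sim5O_2$. Then $O_1\sim O_2$, which is absurd. Suppose instead that the degree is $2$. Then $C$ is invariant under an involution exchanging $O_1$ and $O_2$. A curve of genus one has at most two of these, a reflection and a translation. Here they are $(v,s)\mapsto(\pm v,\bar s)$, where $\bar s$ is the other root in $s$. As $\eta$ is rational, the coefficients of $v^3s$ and of $v$ above are nonzero. The former excludes the sign $+$, and the latter, near $v=0$, excludes the sign $-$. This proves the claim.

A primitive group with a nontrivial solvable normal subgroup has prime power degree. Here the degree is $6$ or $10$, and $\Delta_0$ is normal in $\Delta$. So it remains to show that $\Delta_0\ne1$. For $n=4$, $\Delta$ would otherwise be a quotient of $\mathfrak S_4$, hence solvable, which is impossible.

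For $n=5$, \eqref{eo} expresses $p_0$ and $p_1$ through $s,p_2,p_3,p_4$. So $\mathsf k(v,s)=\C(v,s,p_2,p_3,p_4)$, with independent generators. The polynomial $p(v+x)$ has degree one in $(p_2,p_4)$, with the coprime coefficients $x^2+(2-\eta)s/\eta$ and $x^4+(4-\eta)s^2/\eta$. Hence $p$ is irreducible over $\mathsf k(v,s)$, and $\mathsf k(v,s,a_1)$ has degree $50$ over $\mathsf k$. Since $50\nmid120$, this field is not contained in $\C(a_1,\dots,a_5)$.
\end{proof}

\begin{lemma}\label{nonsolv}
$\Gamma$ is not solvable.
\end{lemma}
\begin{proof}
Suppose first that $(m,N)\ne(3,6)$. Then $N-m\ge n-1$. Write $\C^m=\Pi+V$, with $\dim\Pi=2$ and $\Pi\cap V=\C y_*$. Put the $n$ vectors $(1,a_i)^T$ in $\Pi$, and $N-n$ generic complex vectors in $V$. The latter, with exponent $c$, and $y_*$, with exponent $nc-1$, form a system in $V$. By Lemmas~\ref{proper} and~\ref{count} it has $T(m-1,N-n+1)$ solutions, all simple. This number is positive, since Tyler's estimator exists. Fix one solution $K_V$.

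For a solution $K_\Pi$ of the plane system, normalize both forms to take the value $1$ at $y_*$. Extend them to the form $K$ for which the orthogonal complements of $y_*$ in $\Pi$ and in $V$ are mutually orthogonal. Let $\pi$ denote $K$-orthogonal projectors. Adding the two systems gives
\[
c\sum_i\pi_{y_i}=\pi_\Pi+\pi_V-\pi_{y_*}=I,
\]
so $K^{-1}$ solves $\Eq_0$. The Hessian of $L$ is
\begin{equation}\label{hess}
Q\mapsto-\Tr\big((K^{-1}Q)^2\big)+c\sum_i(y_i^TQy_i/\ell_i)^2.
\end{equation}
On $\{y_*^TQy_*=0\}$ it is the direct sum of the two Hessians and of a nondegenerate form in the block of $Q$ which pairs the two complements. So $K$ is simple. By specialization, $\Delta_0$ is a subquotient of $\Gamma$, and Lemma~\ref{plane} concludes.

Now let $(m,N)=(3,6)$, so that $\Gamma$ has degree $21$. Let $Y^0$ consist of the cyclic shifts of $(1,\pm g,0)$, with $g=(1+\sqrt5)/2$. These are the six axes of an icosahedron. With $\omega=e^{2\pi i/3}$ and $k_j=\omega^j$, the matrix $K^0=\mathrm{diag}(k_1,k_2,k_3)$ is a solution. Put $\beta=g^2\omega/(1+g^2\omega)^2$. Then \eqref{hess} equals
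\[
\sum_{j\bmod3}\Big[(4\beta-2)\frac{Q_{j,j+1}^2}{k_jk_{j+1}}-\beta\Big(\frac{Q_{jj}}{k_j}-\frac{Q_{j+1,j+1}}{k_{j+1}}\Big)^2\Big].
\]
As $\beta\notin\{0,1/2\}$, $K^0$ is simple. The tetrahedral group acts on $\C K^0$ by a nontrivial character. Together with an icosahedral rotation $R$ of order $5$, it generates the simple group $\mathfrak A_5$. So $R$ moves $\C K^0$.

Combining $R$ with a signed relabelling of the vectors gives an automorphism of the sample space which fixes $Y^0$ and lifts to the solutions. Apply it at a generic sample close to $Y^0$, and return to that sample along a short generic path. The resulting permutation of the $21$ solutions normalizes $\Gamma$. It has a cycle of length $5$, close to the orbit of $K^0$. Hence some permutation $\varpi$ of order $5$ normalizes $\Gamma$.

If $\Gamma$ were solvable, it would have a nontrivial characteristic elementary abelian subgroup. By Lemma~\ref{trans}, the orbits of this subgroup would be blocks of size $3$ or $7$, permuted by $\varpi$. The normalizer of a transitive solvable group of prime degree $r$ has order dividing $r(r-1)$, which is prime to $5$ for $r=3,7$. So $\varpi$ would fix each block and act trivially on it, a contradiction.
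\end{proof}

This completes the proof of Theorem~\ref{main}.

\begin{proof}[Proof of Corollary \ref{cor}]
Lemmas~\ref{base} and~\ref{count} and binomial inversion give $\psi=\psi'$. With \eqref{psi}, this proves the first statement, and shows that $\phi(\cdot,k)$ is polynomial on the positive integers. For $N\ge2$ and $r\geq N$, a system of $N$ Tyler factors in dimension $r$ has no solution with generic exponents, so $T(r,N)=0$. Inverting \eqref{T}, $G(\cdot,N)$ is therefore given by the polynomial
\[
G_N(x)=\sum_{r=1}^{N-1}T(r,N)\binom{x-r+N-1}{N-1}.
\]
Lemma~\ref{gale} gives $G_N(-x)=(-1)^{N-1}G_N(x)$, which also holds for $G_1=1$. Inverting \eqref{G}, we get
\[
\phi_k(-m)=(-1)^{k-1}\sum_{N=1}^k\binom{k-1}{N-1}G(m,N).
\]
Substituting \eqref{G} yields the formula.
\end{proof}

\section{Conclusions}
The path from Maronna's to Tyler's estimator is one branch of an irreducible curve with $S(m,N)$ branches. Exactly $T(m,N)$ of them converge, all with the scale found in \cite{CCP}, and Tyler's estimator has no expression by radicals outside the three cases listed. We have not determined the Galois groups exactly, nor the number of real solutions. The corresponding counts for complex observations and Hermitian scatter matrices are also left open.

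\end{document}
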